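# A Dimension-Free Normal Form for Convex Polynomials, and Lagrange Duals with Constraints on the Multipliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a convex polynomial of degree at most $d$ on a real vector space, less its tangent affine function at any point, is a sum of even powers of seminorms, to within a factor depending only on $d$. The estimate holds on the whole space.

We apply this to convex polynomial programs with $n$ variables, $k$ constraints and finite value, assuming no constraint qualification. The gain from relaxing the right-hand sides by $u\ge0$ is, to within a factor depending only on $d$, a finite maximum of minima of constants and terms $cu_i^{1/N}$. The duality gap left by arbitrary constraints on the multipliers is determined, to within a factor $C(d)\min\{n,k\}$, by the data on finitely many fixed lines. If no optimal multipliers exist, those with sum at most $M$ leave a gap asymptotic to $cM^{-1/(N-1)}$, where $N$ is a product of at most $\min\{n,k\}$ even integers not exceeding $d$.

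**Key Words:**

1) Convex polynomials
2) Perturbation functions
3) Lagrange multipliers

---

Let $X$ be a real vector space, let $d\ge2$ be even, and put $E=\{2,4,\dots,d\}$. Let $f,g_1,\dots,g_k$, with $k\ge1$, be convex on all of $X$ and polynomial of degree at most $d$ on each finite-dimensional subspace. We consider a consistent program

$$(P)\qquad \text{minimize } f(x)\quad\text{subject to } g_i(x)\le0,\ \ 1\le i\le k,$$

with value $v(P)$ and perturbation function $p(u)=\inf\{f(x)\mid g_i(x)\le u_i,\ 1\le i\le k\}$. For $\lambda\ge0$ and nonempty $\Lambda\subseteq R^k_+$, put

$$v(D_\lambda)=\inf_x\Big\{f(x)+\sum_1^k\lambda_ig_i(x)\Big\},\qquad v(D_\Lambda)=\sup_{\lambda\in\Lambda}v(D_\lambda).$$

Blair and Jeroslow [6, Theorem 1] proved, for general convex programs, that when $\Lambda$ is a polytope the supremum is attained and

$$v(D_\Lambda)=\inf_u\{p(u)+V(u)\},\qquad V(u)=\sup_{\lambda\in\Lambda}\lambda u. \tag{1}$$

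They went on to ask how large the multipliers must be to reach a prescribed dual value. Their answers are in terms of $p$, about which convexity alone says little. For integer programs they later found the form of the value function [7]. Here we find the form of $p(0)-p(u)$ for $u\ge0$, and of $v(P)-v(D_\lambda)$, for convex polynomial programs in $R^n$ with finite value, up to constant factors.

Everything rests on Theorem 1. It provides, for a convex polynomial $g$ of degree at most $d$ and a point $x^0$, seminorms $\nu_m$ with

$$\sum_{m\in E}\nu_m(x)^m\ \le\ g(x^0+x)-g(x^0)-g'(x^0)x\ \le\ C\sum_{m\in E}\nu_m(x)^m\quad\text{for all }x\in X. \tag{2}$$

Here and below, $C$ denotes constants that depend only on $d$, and so not on the dimension or the coefficients.

Parts of (2) are known. The estimate on a single line goes back to Bruna, Nagel and Wainger [10]. Schulz's normal form [14] gives a local version in $R^n$, with constants depending on $g$. Estimates of this kind for $\ell_p$ norms underlie [1]. Ahmadi, Chaudhry and Zhang [2] give a lower bound by the quadratic term, from which Slot, Steurer and Wiedmer [16] obtain their structure theorem. We know of no earlier two-sided global estimate by seminorms, for all convex polynomials, with constants independent of the dimension.

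Work on the sensitivity of degenerate programs has concentrated on bounding one Hölder exponent. Wang and Pang [17] treated quadratics. Borwein, Li and Yao [9] asked whether the exponent $d^{-n}$ is always valid, and this was recently proved in [11]. Theorem 3 describes the dependence on all $k$ relaxations at all scales, and has a converse. Corollary 4 determines which exact exponents can occur for a bounded feasible set.

Section 1 proves (2). Section 2 treats arbitrary $\Lambda$, Section 3 boxes and the function $p$, and Section 4 the growth of the multipliers in an unbounded polyhedron. Our constants are not optimized, our formulas may be very long, and we claim no efficient algorithm for finding them.

## Section 1: $X$ is an arbitrary vector space

Let $q$ be a convex polynomial of degree at most $d$ with $q\ge0=q(0)$. Let $q_m(x)$ be the coefficient of $t^m$ in $q(tx)$.

By equivalence of norms, there is $\kappa=\kappa(d)\ge1$ such that the absolute values of the coefficients of a univariate polynomial $\varphi$ of degree at most $d$ sum to at most $\kappa\max_{[0,1]}|\varphi|$. Since $q(tx)$ is nondecreasing for $t\ge0$,

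$$\frac{q(x)}2\le\frac{q(x)+q(-x)}2\le\sum_{m\in E}|q_m(x)|\le\kappa q(x). \tag{3}$$

For $d\le4$ the forms $q_m$, $m\in E$, are convex, and (3) already gives (2). For $d\ge6$ the middle forms need not be convex, and the seminorms have to be constructed.

In the next two lemmas we assume that $q$ is even, so that $q=\sum_{m\in E}q_m$. For $\tau>0$ define the seminorm

$$\|x\|_\tau=\inf\{r>0\mid q(x/r)\le\tau\}.$$

From (3), and from $\sum_{m\in E}2^{-m}\le1$, we have

$$|q_m(x)|\le\kappa\tau\|x\|_\tau^m,\qquad \|x\|_\tau\le2\max_{m\in E}\big(|q_m(x)|/\tau\big)^{1/m}. \tag{4}$$

**Lemma 1:** Let $B=d\kappa^212^d$, let $1\le\theta_m\le2$ for $m\in E$, and put
$$F(x)=\max_{m\in E}\theta_m\big(|q_m(x)|/\tau\big)^{1/m}.$$
Then $|F(x)-F(y)|\le B\|x-y\|_\tau$ for all $x,y$.

**Proof:** We may suppose that $\rho=F(x)>F(y)$. Let $m$ attain the maximum for $x$. By (4), $\|x\|_\tau$ and $\|y\|_\tau$ are at most $2\rho$. Take any $\delta>0$ with $\|x-y\|_\tau\le\delta\le4\rho$.

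By (4), the polynomial $\varphi(t)=q_m\big(x+t(4\rho/\delta)(y-x)\big)$ is bounded in absolute value by $\kappa\tau(6\rho)^m$ on $[0,1]$. Hence $|\varphi'|\le d\kappa^2\tau(6\rho)^m$ there. Taking $t=\delta/(4\rho)$ gives
$$|q_m(x)-q_m(y)|\le d\kappa^26^m\tau\rho^{m-1}\delta .$$
Put $\rho_1=\theta_m(|q_m(y)|/\tau)^{1/m}$, so that $\rho_1\le F(y)<\rho$. Then
$$F(x)-F(y)\le\rho-\rho_1\le(\rho^m-\rho_1^m)/\rho^{m-1}\le B\delta .$$
Now let $\delta$ decrease to $\|x-y\|_\tau$.

Q.E.D.

An *expansion* of $x$ is a finite list of pairs $(x_j,\tau_j)$ with $x=\sum x_j$ and $\tau_j>0$. Its *$m$-cost* is $\sum_j\tau_j^{1/m}\|x_j\|_{\tau_j}$. This device is borrowed from the $J$-method of interpolation [5].

**Lemma 2:** Let $m\in E$, and let $i^*$ maximize $|q_i(x)|^{1/i}$ over $i\in E$. Suppose that $x$ has an expansion of $m$-cost $c$, and that either

(a) $i^*\ge m$ and all $\tau_j\ge1$; or

(b) $i^*\le m$ and all $\tau_j\le1$.

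Then $\|x\|_1\le4Bc$.

**Proof:** Let $H=\{i\in E\mid i\ge m\}$ in case (a), and $H=\{i\in E\mid i\le m\}$ in case (b). Define
$$h(y,\tau)=\max_{i\in H}\tau^{1/m-1/i}|q_i(y)|^{1/i}.$$
Let $l(y,\tau)$ be the same maximum over $E\setminus H$, an empty maximum being zero. As $\tau$ moves away from 1, upward in case (a) and downward in case (b), $h$ does not decrease and $l$ does not increase.

Put
$$Z=\max\{2h,l\}-\max\{h,l\}.$$
This equals $h$ if $l\le h$, equals $2h-l$ if $h\le l\le2h$, and is zero if $l\ge2h$. So $Z$ is nondecreasing in $h$ and nonincreasing in $l$, and $Z(y,\tau)$ does not decrease as $\tau$ moves away from 1. Also, by two applications of Lemma 1,
$$|Z(y,\tau)-Z(y',\tau)|\le2B\tau^{1/m}\|y-y'\|_\tau .$$

Order the expansion so that $\tau_0=1,\tau_1,\tau_2,\dots$ is monotone, and put $y_j=x-x_1-\dots-x_j$. Then
$$Z(y_{j-1},\tau_{j-1})\le Z(y_{j-1},\tau_j)\le Z(y_j,\tau_j)+2B\tau_j^{1/m}\|x_j\|_{\tau_j}.$$
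The last $y_j$ is zero, so $Z(x,1)\le2Bc$. Since $i^*\in H$, we have $Z(x,1)=\max_i|q_i(x)|^{1/i}$, and (4) completes the proof.

Q.E.D.

**Theorem 1:** Let $q$ be a convex polynomial of degree at most $d$ on a real vector space $X$, with $q\ge0=q(0)$. There are seminorms $\nu_m$, $m\in E$, such that
$$\sum_{m\in E}\nu_m(x)^m\le q(x)\le C\sum_{m\in E}\nu_m(x)^m\quad\text{for all }x\in X,$$
where $C$ depends only on $d$.

**Proof:** It suffices to obtain both inequalities up to such constants, since the seminorms can then be rescaled. By (3) we may therefore assume that $q$ is even.

Let $\nu_m(x)$ be the infimum of the $m$-costs of all expansions of $x$. This is a seminorm. The one-term expansions with $\tau>q(x)$ show that $\nu_m(x)^m\le q(x)$.

For the other inequality, suppose that $\nu_m(x)<1$ for every $m\in E$. For each $m$ fix an expansion of $x$ of $m$-cost less than 1, and let $y^m$ be the sum of its terms with $\tau_j<1$. Put $y^0=x$ and $y^{d+2}=0$. The vectors
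$$w^m=y^m-y^{m+2}=(x-y^{m+2})-(x-y^m),\qquad m=0,2,\dots,d,$$
sum to $x$.

If $m\ge2$, the first expression gives an expansion of $w^m$ with all $\tau_j<1$. Its $m$-cost is at most 2, because $\tau^{1/m}\le\tau^{1/(m+2)}$ for $\tau<1$.

If $m\le d-2$, the second expression gives an expansion of $w^m$ with all $\tau_j\ge1$. Its $(m+2)$-cost is at most 2, by the reverse inequality for $\tau\ge1$. (For $m=0$ only $x-y^2$ occurs.)

An index $i^*\in E$ maximizing $|q_i(w^m)|^{1/i}$ satisfies either $i^*\le m$ or $i^*\ge m+2$. In the first case Lemma 2(b) applies to the first expansion. In the second case Lemma 2(a), with $m+2$ for $m$, applies to the second. Hence $\|w^m\|_1\le8B$ for each $m$, and $\|x\|_1\le8dB$.

By homogeneity, $\|x\|_1\le8dB\max_m\nu_m(x)$ for all $x$. Replacing $q$ by $q/\tau$ replaces $\nu_m$ by $\tau^{-1/m}\nu_m$, so
$$\|x\|_\tau\le8dB\max_m\tau^{-1/m}\nu_m(x).$$
If $\tau=q(x)>0$, the left side is 1. Therefore $q(x)\le(8dB)^d\max_m\nu_m(x)^m$.

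Q.E.D.

We now return to $(P)$. Move the origin to a feasible point and arrange that $f(0)=0$. Write $g_0=f$, $\lambda_0=1$, and
$$g_i(x)=-\sigma_i+\ell_i(x)+r_i(x),\qquad0\le i\le k,$$
where $\ell_i$ is the derivative of $g_i$ at 0, $\sigma_i=-g_i(0)\ge0$, and $\sigma_0=0$. Theorem 1 applies to each $r_i$. It gives seminorms $\nu_{im}$ and $C_1=C_1(d)\ge1$ with

$$\tilde r_i\le r_i\le C_1\tilde r_i,\qquad\text{where }\tilde r_i=\sum_{m\in E}\nu_{im}^m. \tag{5}$$

Since every $m$ is at least 2, it follows that

$$r_i(x/C_1)\le\tilde r_i(x)/C_1. \tag{6}$$

Let $(\tilde P)$ be the relaxation of $(P)$ in which $\tilde r_i$ replaces $r_i$, and denote its dual values by $v(\tilde D_\Lambda)$. With our normalization, all dual values are nonpositive.

**Corollary 1:** For every nonempty $\Lambda\subseteq R^k_+$,
$$v(\tilde D_\Lambda)\le v(D_\Lambda)\le v(\tilde D_\Lambda)/C_1 .$$
If $X=R^n$, the seminorms in $(\tilde P)$ can be taken Euclidean, with $nC_1$ in place of $C_1$.

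**Proof:** The functions $\tilde g_i$ of $(\tilde P)$ satisfy $\tilde g_i\le g_i$ and, by (6), $g_i(x/C_1)\le\tilde g_i(x)/C_1$. Multiply by $\lambda_i$, sum, and take the infimum over $x$ and the supremum over $\Lambda$.

In $R^n$, John's ellipsoid theorem gives Euclidean seminorms $\mu_{im}$ with $\nu_{im}/\sqrt n\le\mu_{im}\le\nu_{im}$. Then $\tilde r_i(x/n)\le\frac1n\sum_m\mu_{im}(x)^m$, and the same argument applies.

Q.E.D.

Thus one second-order cone program approximates all the constrained duals of $(P)$ at once, with a factor independent of the number of constraints.

## Section 2: $X=R^n$ and $\Lambda$ is arbitrary

From now on $X=R^n$, $n\ge1$, and $v(P)$ is finite. By Belousov's theorem [4], a convex polynomial that is bounded below on the nonempty solution set of finitely many convex polynomial inequalities attains its minimum there. We therefore place the origin at an optimal solution.

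Every seminorm on $R^n$ is within a factor 2 of a polyhedral one. After enlarging $C_1$, we may and do assume that the $\nu_{im}$ in (5) and (6) are polyhedral.

Define the gap $\gamma(\lambda)=v(P)-v(D_\lambda)$. Let $\gamma_w(\lambda)$ be the corresponding gap when the Lagrangean is minimized only over the line $\{tw\mid t\in R\}$. With $c_{im}(w)$ the coefficient of $t^m$ in $g_i(tw)$, put
$$a_w(\lambda)=\Big|\sum_{i=0}^k\lambda_ic_{i1}(w)\Big|,\qquad b_{wm}(\lambda)=\sum_{i=0}^k\lambda_i|c_{im}(w)| .$$
We use the conventions $0/0=0$ and $a/0=+\infty$ for $a>0$.

**Theorem 2:** There is a finite set $W\subset R^n$ such that, for every $\lambda\ge0$,

$$\max_{w\in W}\gamma_w(\lambda)\le\gamma(\lambda)\le C\min\{n,k\}\max_{w\in W}\gamma_w(\lambda). \tag{7}$$

Moreover, put
$$\Psi(\lambda)=\sum_1^k\sigma_i\lambda_i+\max_{w\in W}\ \min_{m\in E}\left(\frac{a_w(\lambda)^m}{b_{wm}(\lambda)}\right)^{1/(m-1)}.$$
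Then every nonempty $\Lambda\subseteq R^k_+$ satisfies

$$C^{-1}\inf_\Lambda\Psi\ \le\ v(P)-v(D_\Lambda)\ \le\ C\min\{n,k\}\inf_\Lambda\Psi . \tag{8}$$

**Proof:** Cover $R^n$ by finitely many polyhedral cones, on each of which all the $\nu_{im}$ are linear. Let $W$ consist of finite sets of generators of these cones.

Fix $\lambda$. Write $\ell=\sum_0^k\lambda_i\ell_i$, and define $r$, $\tilde r$ and $\sigma$ in the same way. Then
$$\gamma(\lambda)=\sigma+\sup_x\{-\ell(x)-r(x)\}.$$

Let $x$ lie in one of the cones. On that cone, the map with components $\ell$ and $\nu_{im}$ agrees with a linear map of rank at most $h=\min\{n,\,1+(k+1)d/2\}$. By Carathéodory's theorem there are nonnegative multiples $x_1,\dots,x_h$ of members of $W$ with
$$\ell(x)=\sum_j\ell(x_j),\qquad\nu_{im}(x)=\sum_j\nu_{im}(x_j)\quad\text{for all }i,m.$$
As $t^m$ is superadditive for $t\ge0$, we have $r(x)\ge\tilde r(x)\ge\sum_j\tilde r(x_j)$. By (6),
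$$-\ell(x)-r(x)\le C_1\sum_j\{-\ell(x_j/C_1)-r(x_j/C_1)\}\le C_1h\max_{w\in W}\{\gamma_w(\lambda)-\sigma\}.$$
This proves the second inequality of (7). The first is immediate.

By (3), $r(tw)$ is within a factor $C$ of $\sum_{m\in E}b_{wm}(\lambda)t^m$. Now let $a>0$, $b_m\ge0$, and $t^*=\min_m(a/b_m)^{1/(m-1)}$. Then
$$\frac{at^*}{2d}\le\sup_{t\ge0}\Big\{at-\sum_{m\in E}b_mt^m\Big\}\le at^* .$$
Indeed, if $t^*$ is finite, the expression is nonpositive for $t\ge t^*$, and $t=t^*/d$ gives the lower bound. Otherwise all three quantities are infinite.

We have $at^*=\min_m(a^m/b_m)^{1/(m-1)}$, and changing the $b_m$ by factors between $1/C$ and $C$ changes this by at most a factor $C$. The case $a=0$ is trivial. So $\max_w\gamma_w$ is within a factor $C$ of $\Psi$. Taking infima over $\Lambda$ in (7) gives (8).

Q.E.D.

The set $W$ acts like a Graver test set [12], and the superadditivity step is the one used for separable convex functions in [13]. Theorem 1 is what makes it available for polynomials that are not separable.

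**Example.** The order $\min\{n,k\}$ in (7) is best possible. Take $f=0$, with the constraints $x_i^2\le0$ and $-2x_i\le0$ for $1\le i\le n$. Give these the multipliers $t^{2i}$ and $t^i$, respectively. Then $\gamma=n$ for all $t>0$. For any fixed $w\ne0$, however,
$$\gamma_w=\Big(\sum_i t^iw_i\Big)^2\Big/\sum_it^{2i}w_i^2\longrightarrow1\quad\text{as }t\to\infty .$$

## Section 3: $\Lambda$ is a box

For $u\ge0$ put $\Delta(u)=p(0)-p(u)$. If $\Lambda=\{\lambda\mid0\le\lambda\le b\}$, then (1) becomes

$$v(P)-v(D_\Lambda)=\sup_{u\ge0}\{\Delta(u)-bu\}. \tag{9}$$

We now determine the form of $\Delta$. A *root function* on $R^k_+$ is a maximum of finitely many functions

$$\phi(u)=\min\{c_0,\ c_1u_{i_1}^{1/N_1},\dots,\ c_ju_{i_j}^{1/N_j}\},\qquad j\ge1. \tag{10}$$

Here $0<c_0\le+\infty$, the other coefficients are positive and finite, and each $N$ is a product of members of $E$, repetitions allowed. The empty product is 1 and the empty maximum is 0.

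We need a lemma on systems with two variables in each inequality. Its proof follows the loop argument for linear systems of that kind [15].

**Lemma 3:** Consider a finite system in $s_0,\dots,s_k\ge0$ consisting of the bounds $s_i\le K$ for all $i$, together with inequalities of the forms
$$s_i\le c\ \ (c\ge0),\qquad s_i\le cu_j\ \ (c>0),\qquad s_i\le cs_j^{1/m}\ \ (c>0,\ m\in E).$$
There is a finite list of terms whose minimum is the largest feasible $s_0$, for all $u\ge0$ and $K>0$. Each term is a nonnegative constant, or $cu_j^{1/N}$, or $cK^{1/N}$, where $c>0$ and $N$ is a product of at most $k$ members of $E$.

**Proof:** A *trail* starts with an inequality bounding $s_0$ and continues, at each step, with an inequality bounding the variable $s_j$ that last appeared on the right. It stops when the right side contains no such variable, or contains one already met. There are finitely many trails.

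A trail of the first kind bounds $s_0$ by a term of the stated form. A trail of the second kind contains a loop, which gives $s_j\le cs_j^{1/N}$ with $N\ge2$. Then $s_j\le c^{N/(N-1)}$, so the trail bounds $s_0$ by a constant. We show that one of these bounds is attained.

The solution set is compact, contains 0, and is closed under coordinatewise maximum. It therefore has a greatest member $s$. Every coordinate of $s$ is bounded by a tight inequality, since otherwise it could be increased.

If $s_0>0$, follow tight inequalities. All variables met are positive, so the bound from this trail equals $s_0$.

If $s_0=0$, some trail ends in a constant or a term $cu_j$ that is zero. Otherwise we could give a common small positive value to all variables met by trails, and zero to the rest, and obtain a solution with $s_0>0$.

Q.E.D.

**Theorem 3:** There is a root function $\Phi$, in which each $N$ is a product of at most $k$ members of $E$, such that

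$$\Phi(u)/C\le p(0)-p(u)\le\Phi(u)\quad\text{for all }u\in R^k_+, \tag{11}$$

where $C$ depends only on $d$.

Conversely, let $\Phi$ be any root function on $R^k_+$. Then there is a convex polynomial program of degree at most $d$, with $k$ perturbed constraints and finitely many unperturbed ones, for which $\Delta(u,0)$ lies between two positive multiples of $\Phi(u)$.

**Proof:** Put $u_0=0$. Call $s\in R^{k+1}_+$ *admissible* for $u$ if some $x$ satisfies

$$\ell_i(x)+s_i\le u_i+\sigma_i,\qquad\nu_{im}(x)\le s_i^{1/m}\qquad(0\le i\le k,\ m\in E). \tag{12}$$

Let $\hat\Delta(u)$ be the supremum of $s_0$ over admissible $s$.

If $g_i(x)\le u_i$ for $0\le i\le k$, then $s_i=u_i+\sigma_i-\ell_i(x)$ is at least $r_i(x)$. By (5) this $s$ is admissible, and $s_0\ge-f(x)$. Conversely, suppose (12) holds and put $t=1/(dC_1)$. By (5), $r_i(tx)\le ts_i/2$, so $g_i(tx)\le u_i-ts_i/2$ for $0\le i\le k$. Thus

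$$\Delta\le\hat\Delta\le2dC_1\Delta . \tag{13}$$

Let $y(u,s)$ be the vector whose coordinates are $u_1,\dots,u_k$, the number 1, and $s_i^{1/m}$ for each pair $(i,m)$ with $\nu_{im}\ne0$. Omit from (12) the vacuous inequalities with $\nu_{im}=0$. The remaining right sides are linear in $y(u,s)$.

Regard $y$ as an independent variable, and let $Q$ be the set of $(s,y)\ge0$ for which this system has a solution $x$. Then $Q$ is a polyhedral cone. Membership in $Q$ is preserved by increasing $y$, and by decreasing $s$ within $s\ge0$. Admissibility means $(s,y(u,s))\in Q$. For $a\ge1$ we have $y(u,s)/a\le y(u,s/a^2)$, and so

$$(s/a,\ y(u,s))\in Q\quad\text{implies that } s/a^2\text{ is admissible.} \tag{14}$$

Let $(s^\beta,y^\beta)$, $1\le\beta\le\rho$, generate $Q$. A nonnegative pair $(s,y)$ lies in $Q$ exactly when some $t\in R^\rho_+$ satisfies

$$s\le\sum_\beta t_\beta s^\beta,\qquad\sum_\beta t_\beta y^\beta\le y. \tag{15}$$

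We next remove the sums from (15). Let $\Theta$ be the finite set of probability vectors in $R^\rho$ whose entries are multiples of $1/(2\rho)$. For $\xi\in R^\rho_+$ and $z\ge0$:

(a) if $z\le\sum\xi_\beta$, some $\theta\in\Theta$ has $\theta_\beta z\le2\xi_\beta$ for all $\beta$;

(b) if $\sum\xi_\beta\le z$, some $\eta\in\Theta$ has $\xi_\beta\le2\eta_\beta z$ for all $\beta$.

Both are trivial for $z=0$. For (a), the integers $\lfloor4\rho\xi_\beta/z\rfloor$ sum to at least $2\rho$; decrease them until they sum to $2\rho$, and divide by $2\rho$. For (b), the integers $\lceil\rho\xi_\beta/z\rceil$ sum to at most $2\rho$; increase them instead.

Consequently every admissible $s$ solves, with some $t\ge0$, one of the finitely many systems

$$\theta^i_\beta s_i\le2t_\beta s_i^\beta,\qquad t_\beta y_j^\beta\le2\eta^j_\beta\,y_j(u,s)\qquad\text{for all }i,j,\beta, \tag{16}$$

obtained by choosing $\theta^i,\eta^j\in\Theta$. Conversely, summing (16) over $\beta$ gives $(s/4,y(u,s))\in Q$. By (14), $s/16$ is then admissible.

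Let $\Phi(u)$ be the supremum of $s_0$ over the nonnegative solutions of all the systems (16). We have shown that $\hat\Delta\le\Phi\le16\hat\Delta$, which with (13) gives (11).

Eliminate each $t_\beta$ from (16) by comparing its lower and upper bounds. What remains are inequalities $s_i\le c\,y_j(u,s)$ with $c\ge0$, and these are of the forms in Lemma 3. Letting $K\to\infty$, we see that each system contributes a minimum of constants and terms $cu_j^{1/N}$.

Since $\Phi(0)\le C\Delta(0)=0$, each such minimum contains either the constant 0 or a term in $u$. Discarding those of the first kind shows that $\Phi$ is a root function.

For the converse, take variables $x_1,\dots,x_k$, with perturbed constraints $x_i\le0$, and a variable $z_\phi$ for each function (10) in $\Phi$. Impose $0\le z_\phi\le c_0$. For each term $cu_i^{1/N}$ of $\phi$, with $N=m_1\cdots m_h$, introduce new variables and impose
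$$w_0=z_\phi/c,\qquad w_{j-1}^{m_j}\le w_j\ \ (1\le j\le h),\qquad w_h\le x_i .$$
These can be met exactly when $(z_\phi/c)^N\le x_i$. With the objective $-\sum z_\phi$ we get $\Delta(u,0)=\sum\phi(u)$, which lies between $\Phi(u)$ and a fixed multiple of it.

Q.E.D.

In [6], the multipliers reaching a given dual value are described by a semi-infinite linear system. Theorem 3 shows that, as far as their size is concerned, finitely many linear inequalities suffice.

For $\epsilon>0$ and each $\phi$ in $\Phi$ with $c_0\ge\epsilon$, let $u^\phi(\epsilon)$ be the least $u\ge0$ with $\phi(u)\ge\epsilon$. Its $i$-th coordinate is the largest of the numbers $(\epsilon/c)^N$, taken over the terms $cu_i^{1/N}$ of $\phi$. Consider the system in $b\ge0$

$$b\,u^\phi(\epsilon)\ge\epsilon\quad\text{for all such }\phi. \tag{17}$$

**Corollary 2:** Let $\Phi$ and $C$ be as in (11). If $b$ solves (17), there is $\lambda$ with $0\le\lambda\le b$ and $\gamma(\lambda)\le\epsilon$. If $\lambda\ge0$ and $\gamma(\lambda)\le\epsilon/(2C)$, then $b=2C\lambda$ solves (17).

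**Proof:** Let $b$ solve (17), and suppose $\phi(u)=z>\epsilon$. By concavity $\phi(\epsilon u/z)\ge\epsilon$, so $\epsilon u/z\ge u^\phi(\epsilon)$ and $bu\ge z$. Hence $\Phi(u)-bu\le\epsilon$ for all $u\ge0$, and (9) gives the first assertion.

For the second, use the weak duality inequality $\gamma(\lambda)\ge\Delta(u)-\lambda u$ at $u=u^\phi(\epsilon)$, where $\Delta(u)\ge\epsilon/C$.

Q.E.D.

**Example.** Let $\rho>1$. Suppose that $\{(z,y)\mid|z|^\rho\le y\}$ is a projection of the solution set of finitely many convex polynomial inequalities of degree at most $d$. Minimizing $-z$ subject to these and $y\le u$ gives $\Delta(u,0)=u^{1/\rho}$. By Theorem 3, $\rho$ must be a product of members of $E$, and the chains used in its proof show that this suffices.

Thus $y\ge z^6$ has no such description by convex quartics, however many variables are added, and $y\ge|z|^3$ has none in any degree.

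Theorem 3 does not extend to second-order cone programs, which can have $\Delta(u)=\sqrt{u_1u_2}$. Along $u=(t,t^\alpha)$, with $\alpha>0$ irrational and $t\searrow0$, this has order $t^{(1+\alpha)/2}$. A nonzero root function has order $t^{1/N}$ or $t^{\alpha/N}$. For general convex semialgebraic sets, orders of magnitude are described by minima, maxima and geometric means, as shown in tropical language by Allamigeon, Gaubert and Skomra [3].

## Section 4: $\Lambda$ is an unbounded polyhedron

We begin with $\Lambda=R^k_+$, and put
$$G(M)=\min\Big\{\gamma(\lambda)\ \Big|\ \lambda\ge0,\ \sum_1^k\lambda_i\le M\Big\}.$$
With $e=(1,\dots,1)$, formula (1) gives, as in [6, Corollary 1],

$$G(M)=\sup_{\epsilon\ge0}\{\Delta(\epsilon e)-M\epsilon\}. \tag{18}$$

Let $k'$ be the number of $g_1,\dots,g_k$ that are not affine. We write $\asymp$ for equality, for small $\epsilon>0$, up to positive factors that may depend on the program.

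We use two standard facts [8]. Functions defined from polynomial inequalities by quantifiers are semialgebraic. A real semialgebraic function of $\epsilon$ either vanishes for all small $\epsilon>0$ or is asymptotic to some $c\epsilon^\alpha$, $c\ne0$.

**Theorem 4:** Exactly one of the following holds.

(a) $\Delta(\epsilon e)=O(\epsilon)$, and $G(M)=0$ for all large $M$.

(b) There are $c>0$ and an integer $N\ge2$, a product of at most $\min\{n,k'\}$ members of $E$, such that
$$\Delta(\epsilon e)\sim c\,\epsilon^{1/N}\quad(\epsilon\searrow0),\qquad G(M)\sim(N-1)(c/N)^{N/(N-1)}M^{-1/(N-1)}\quad(M\to\infty).$$

Every product of $h\ge1$ members of $E$ occurs as $N$ for some program with $n=k=h$.

**Proof:** We retain the notation of the proof of Theorem 3, with $u=\epsilon e$. For $y\ge0$ let
$$T_i(y)=\sup\{s_i\mid(s,y)\in Q\}.$$
By (15) and linear programming duality, $T_i$ is identically $+\infty$ or is a minimum of finitely many linear forms with nonnegative coefficients.

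By monotonicity there is a greatest $s\in[0,1]^{k+1}$ with $s_i\le T_i(y(u,s))$ for all $i$. Call it $\bar s$. It is semialgebraic in $\epsilon$, and

$$\bar s_i=\min\{1,\ T_i(y(u,\bar s))\}. \tag{19}$$

We claim that $\Delta(u)\asymp\bar s_0$. Averaging $k+1$ points of $Q$ gives $(\bar s/(k+1),y(u,\bar s))\in Q$. By (14), $\hat\Delta(u)\ge\bar s_0/(k+1)^2$.

On the other hand, $\Phi(u)\to0$ as $\epsilon\searrow0$. So Lemma 3 with $K=1$ shows that, for small $\epsilon$, the value $\Phi(u)$ is attained by a solution $s\in[0,1]^{k+1}$ of a system (16). Then $s/16$ is admissible, whence $s/16\le\bar s$. With (11) and (13), this proves the claim.

Suppose that $\bar s_0$ does not vanish for small $\epsilon$. Write $\bar s_i\asymp\epsilon^{\alpha_i}$ for those coordinates that do not vanish; then $\alpha_0>0$. Whenever $\alpha_i>0$, (19) shows that $\bar s_i$ has the order of some coordinate of $y(u,\bar s)$. So either $\alpha_i=1$, or $\alpha_i=\alpha_j/m$ for a pair with $\nu_{jm}\ne0$.

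Starting from $i_0=0$, follow these relations until the exponent 1 is met. The exponents increase strictly, so we obtain distinct indices $i_0,\dots,i_h$ with $\alpha_{i_h}=1$. Hence $\alpha_0=1/N$, where $N$ is a product of $h$ members of $E$. None of $g_{i_1},\dots,g_{i_h}$ is affine, so $h\le k'$.

To see that $h\le n$, let
$$X_\epsilon=\{x\mid\ell_j(x)\le u_j+\sigma_j,\ \ \nu_{jm}(x)\le\bar s_j^{1/m}\text{ for all }j,m\}.$$
This set contains 0, and
$$T_i(y(u,\bar s))=u_i+\sigma_i+\sup_{X_\epsilon}(-\ell_i).$$
For $i=i_0,\dots,i_{h-1}$ we have $0<\alpha_i<1$. By (19), $\sigma_i=0$; and since $\ell_i\le\epsilon$ on $X_\epsilon$,
$$\sup_{X_\epsilon}|\ell_i|\asymp\epsilon^{\alpha_i}.$$
These orders are distinct, and no form can be a linear combination of forms that vanish faster. So these $h$ forms are linearly independent, and $h\le n$.

The function $\Delta(\epsilon e)$ is concave, finite and semialgebraic, and is zero at 0. If it vanishes near 0, or if $N=1$, it is bounded by a multiple of $\epsilon$ for all $\epsilon\ge0$. Then (18) gives (a).

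Otherwise $\Delta(\epsilon e)\sim c\epsilon^{1/N}$ with $N\ge2$. By concavity, for any $\epsilon_0>0$ the supremum in (18) may be restricted to $[0,\epsilon_0]$ once $M$ is large. Maximizing $(c\pm\delta)\epsilon^{1/N}-M\epsilon$ and letting $\delta\searrow0$ gives (b).

Finally, minimize $-x_h$ subject to $x_1^{m_1}\le0$ and $x_j^{m_j}-x_{j-1}\le0$ for $2\le j\le h$. Here $\Delta(\epsilon e)\sim\epsilon^{1/N}$ with $N=m_1\cdots m_h$.

Q.E.D.

In case (b), the least multiplier sum that brings the dual value within $\epsilon$ of $v(P)$ is asymptotic to a constant times $(1/\epsilon)^{N-1}$. The power is always an odd integer. In particular, if $G(M)=o(1/M)$, then optimal multipliers exist.

For unbounded $\Lambda$, formula (1) can fail for general convex programs, and [6, Corollary 3] obtains $v(D_\Lambda)$ as a limit over truncations of $\Lambda$. For polynomial programs we can give the rate of that limit. The equality below can also be derived from [4].

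**Corollary 3:** Let $\Lambda=\{\lambda\ge0\mid A\lambda\le b\}$ be nonempty, with $v(D_\Lambda)>-\infty$, and let $\Lambda_M=\{\lambda\in\Lambda\mid\sum_1^k\lambda_i\le M\}$. Then
$$v(D_\Lambda)=\inf\{p(u)+V(u)\mid V(u)<+\infty\}.$$
Moreover, $v(D_\Lambda)-v(D_{\Lambda_M})$ is either zero for large $M$ or asymptotic to $cM^{-1/(N-1)}$, where $c>0$ and $N\ge2$ is a product of at most $n+1$ members of $E$.

**Proof:** Let $\lambda^a$ be the vertices of $\Lambda$, and let $\mu^j\ge0$ be its extreme directions, scaled to have coordinate sum 1. With $g=(g_1,\dots,g_k)$, consider the convex polynomial program
$$\text{minimize } t\quad\text{subject to}\quad f(x)+\lambda^ag(x)-t\le0,\quad\mu^jg(x)\le0\quad\text{for all }a,j.$$
It is consistent. Its value is $\inf_x\{f(x)+V(g(x))\}$, which is the stated infimum because $V$ is nondecreasing. This value is at least $v(D_\Lambda)$, hence finite.

Its dual value at multipliers $(\xi,\zeta)\ge0$ is $-\infty$ unless $\sum\xi_a=1$. In that case it equals $v(D_\lambda)$ for $\lambda=\sum\xi_a\lambda^a+\sum\zeta_j\mu^j$. These $\lambda$ make up $\Lambda$, and $\sum\lambda_i$ differs from $\sum\xi_a+\sum\zeta_j$ by a bounded amount. Theorem 4, applied to this program, gives both assertions.

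Q.E.D.

Our last result concerns the constraints alone. Let $S_\epsilon=\{x\mid g_i(x)\le\epsilon,\ 1\le i\le k\}$.

**Corollary 4:** If $S_0$ is nonempty and bounded, then
$$\sup_{x\in S_\epsilon}\operatorname{dist}(x,S_0)\asymp\epsilon^{1/N},$$
where $N$ is a product, possibly empty, of at most $\min\{n,k'\}$ members of $E$.

**Proof:** The set $S_1$ is bounded, having the same recession cone as $S_0$. Let $L$ be the affine hull of $S_0$, and put $\delta(\epsilon)=\sup_{S_\epsilon}\operatorname{dist}(x,L)$.

The distance to $L$ is comparable with the maximum of finitely many affine functions vanishing on $L$. Apply Theorem 4 with the negative of each as the objective. This gives $\epsilon+\delta(\epsilon)\asymp\epsilon^{1/N}$, with $N$ as stated.

The supremum in the corollary is at least $\delta(\epsilon)$. It is also at least a multiple of $\epsilon$, since the $g_i$ are Lipschitz on bounded sets.

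For the upper bound, fix $x^0$ in the relative interior of $S_0$. Each $g_i$ either is negative at $x^0$ or vanishes on $S_0$, and then, being a polynomial, on $L$. The projection on $L$ of a point of $S_\epsilon$ violates the constraints by $O(\epsilon+\delta(\epsilon))$. Moving it toward $x^0$ by a fraction of that order gives a point of $S_0$.

Q.E.D.

The programs at the end of the proof of Theorem 4 show that every nonempty product occurs, and linear systems give $N=1$. Since $N\le d^n$, the exponent of [11] is the extreme case.

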